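# Exact conditions for visibility maintenance between Dubins-like vehicles: boxes and freely chosen convex visibility sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the visibility maintenance problem (VMP), a follower with bounded inputs must keep the relative pose of a leader inside a visibility set, from every initial state in that set and for every admissible motion of the leader. Morbidi, Bullo and Prattichizzo gave sufficient conditions when the set is a box. We replace them by necessary and sufficient conditions for the nonlinear model, attained by an explicit Lipschitz state feedback. We then let the set range over all compact convex sets ahead of the follower. Some such set admits a solution if and only if the follower has a strictly wider speed range than the leader and at least the same maximal turning rate. Sets of the form footprint × heading interval, boxes included, always require a strictly larger turning rate. Finally, we consider chains designed link by link, with a fixed speed range for the first robot. The largest number of robots has order $\rho^{-2}$ as $\rho\to0$, where $\rho$ is the minimal spacing times the maximal turning rate of the first robot. With boxes it is $O(\log(1/\rho))$.

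**Keywords:** Visibility maintenance; Nonholonomic vehicles; Robust controlled invariance; Input constraints; Vehicle chains

## 1 Introduction

### 1.1 Problem description and motivation

Two vehicles move forward in the plane, with speeds within $V_L$ and $V_F$ of a common nominal value and turning rates bounded by $\Omega_L$ and $\Omega_F$. The follower F has to keep the position and heading of the leader L, measured in its own frame, inside a set $\mathcal S$.

A designer faces two questions. If $\mathcal S$ is prescribed, which actuator bounds are really needed? If $\mathcal S$ can be chosen, how weak can the follower be? The second question matters most in convoys, where any advantage that a follower needs over its leader accumulates along the line.

### 1.2 Literature review

The closest work is that of Morbidi, Bullo and Prattichizzo [1], whose formulation we adopt. They embed the relative dynamics in a linear uncertain system and obtain sufficient conditions for a linear feedback to make a box invariant. They leave open how much is lost through the embedding, and how much through replacing a disk footprint by a square. Earlier, Consolini et al. [2] gave conditions on speed and curvature bounds for holding the leader at one fixed point of the follower's frame.

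Later work has mostly addressed *controller design*. It covers formations among obstacles [3], camera-based platoons [4] and cooperative motion under inequality constraints [5]. Among recent barrier-function schemes, [6] accommodates input bounds by relaxing the visibility constraints, and [7] proves feasibility for single integrators that can stop. On the *game-theoretic* side, Ruiz [8] studies escape from a conic sensor for two identical Dubins cars. We know of no exact solvability conditions for the problem of [1], whether the set is a box or is freely chosen.

### 1.3 Original contributions

Throughout, visibility sets are compact, convex and ahead of the follower, and a solution must work from every initial state in the set.

* Theorem 5 gives four closed-form inequalities that are necessary and sufficient for the box of [1]. Both requirements on the follower in the main theorem of [1] are strictly lowered, for all values of the parameters. For some solvable instances no linear feedback works.
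* Theorem 7 shows that a solvable visibility set exists if and only if $V_F>V_L$ and $\Omega_F\ge\Omega_L$. A polytope and a Lipschitz state feedback then suffice. The theorem also bounds the required speed margin from both sides.
* Proposition 9 shows that product sets require $\Omega_F/\Omega_L\ge(1+V_L)/(1-V_L)$. It also gives exact conditions for a disk footprint, using a strategy that measures the leader's speed.
* Corollary 10 determines the order of the longest chain that can be designed link by link.

### 1.4 Organization

Sect. 2 recalls two facts on invariant sets. Sect. 3 states the VMP and proves the main results. Sect. 4 treats product sets and chains. Sect. 5 gives numerical examples and Sect. 6 concludes.

## 2 Controlled invariance of convex sets

The two lemmas below are standard [9, 10]. Their short proofs are included for completeness. Consider
$$\dot s=f(s,u,\delta)=f_0(s)+B(s)u+E(s)\delta,\qquad u\in\mathcal U,\quad \delta\in\mathcal D,$$
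where $f_0,B,E$ are Lipschitz, $\mathcal U$ and $\mathcal D$ are compact and convex, and inputs are measurable. A *strategy* is a nonanticipative map from disturbances to controls: disturbances that agree almost everywhere on $[0,t]$ produce controls that do so too.

**Definition 1.** A compact convex set $\mathcal S$ is *controlled invariant* if, for each $s(0)\in\mathcal S$, some strategy keeps $s(t)\in\mathcal S$ for all $t\ge0$ and all disturbances.

Let $N_{\mathcal S}(s)=\{\eta:\ \eta^T(\tilde s-s)\le0\ \text{for all }\tilde s\in\mathcal S\}$ be the normal cone, and set
$$\Phi(s,\eta)=\max_{\delta\in\mathcal D}\,\min_{u\in\mathcal U}\ \eta^Tf(s,u,\delta).$$

**Lemma 2.** *If $\mathcal S$ is controlled invariant, then $\Phi(s,\eta)\le0$ for all $s\in\mathcal S$ and $\eta\in N_{\mathcal S}(s)$.*

*Proof:* Suppose that $\Phi(s_0,\eta)>0$, with the maximum attained at $\delta_0$. By compactness of $\mathcal U$, we have $\eta^Tf(s,u,\delta_0)>0$ for all $u\in\mathcal U$ and all $s$ near $s_0$. Take $s(0)=s_0$ and $\delta\equiv\delta_0$. Every control then gives $\eta^T(s(t)-s_0)>0$ for small $t>0$, so $s(t)\notin\mathcal S$. ∎

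The disturbance in this proof is constant. Hence none of the necessary conditions below could be avoided by knowing the leader's motion in advance.

**Lemma 3.** *Let $\mathcal S=\{s:\ g_j(s)\le0\text{ for all }j\}$ be a polytope, with finitely many affine $g_j$. Let $\kappa:\mathcal S\to\mathcal U$ be Lipschitz and satisfy*
$$\nabla g_j^Tf(s,\kappa(s),\delta)\le0\qquad\text{whenever } s\in\mathcal S,\ g_j(s)=0,\ \delta\in\mathcal D .$$
*Then the feedback $u=\kappa(s)$ keeps every trajectory that starts in $\mathcal S$ inside $\mathcal S$.*

*Proof:* Let $\Pi$ be the Euclidean projection onto $\mathcal S$. The equation $\dot s=f(\Pi s,\kappa(\Pi s),\delta(t))$ has a unique global solution. The vector $s-\Pi s$ is a nonnegative combination of the gradients of the constraints active at $\Pi s$. Therefore
$$\tfrac{d}{dt}\tfrac12\|s-\Pi s\|^2=(s-\Pi s)^T\dot s\le0$$
almost everywhere. A solution starting in $\mathcal S$ stays there, and so it solves the closed-loop equation. ∎

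## 3 The visibility maintenance problem

### 3.1 Modeling

The vehicles have forward speeds $1+v_L$, $1+v_F$ and angular velocities $\omega_L$, $\omega_F$. Let $(x,y)$ be the position of L in the frame of F, with the $x$-axis pointing forward. Let $\beta$ be the heading of L minus that of F. The state $s=(x,y,\beta)$ obeys [1]
$$
\begin{aligned}
\dot x&=(1+v_L)\cos\beta-(1+v_F)+y\,\omega_F,\\
\dot y&=(1+v_L)\sin\beta-x\,\omega_F,\\
\dot\beta&=\omega_L-\omega_F .
\end{aligned}\tag{1}
$$
The control $u=(v_F,\omega_F)$ and the disturbance $\delta=(v_L,\omega_L)$ range over
$$\mathcal U=[-V_F,V_F]\times[-\Omega_F,\Omega_F],\qquad \mathcal D=[-V_L,V_L]\times[-\Omega_L,\Omega_L].$$
As in [1], we always assume $V_F,V_L\in(0,1)$ and $\Omega_F,\Omega_L>0$.

System (1) is unchanged by the *reflection* that reverses the signs of $y,\beta,\omega_F,\omega_L$. With $c=\eta_1\cos\beta+\eta_2\sin\beta$, direct optimization gives
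$$\Phi(s,\eta)=c+V_L|c|+\Omega_L|\eta_3|-\eta_1-V_F|\eta_1|-\Omega_F\,|\eta_2x-\eta_1y+\eta_3| .\tag{2}$$

### 3.2 Problem statement

A *visibility set* is a compact convex set $\mathcal S\subset\{x>0,\ |\beta|<\pi\}$ with nonempty interior. Its *standoff* is $\min_{\mathcal S}x>0$.

**Problem 4 (VMP).** Given a visibility set $\mathcal S$, find for each $s(0)\in\mathcal S$ a strategy that keeps the state of (1) in $\mathcal S$ for all disturbances.

The VMP is thus solvable exactly when $\mathcal S$ is controlled invariant. The set studied in [1] is the box
$$\mathcal S=[d-a,d+a]\times[-a,a]\times[-b,b],\qquad d>a>0,\quad 0<b\le\pi/2 .\tag{3}$$
The main theorem of [1] states that the VMP on (3) is solvable if
$$\Omega_L\le\frac{(1-V_L)\sin b}{d+a},\qquad \Omega_F\ge\frac{V_L\sin b+b}{d-a},\qquad V_F\ge V_L+1-\cos b+\frac{a\,(V_L\sin b+b)}{d-a}.\tag{4}$$

### 3.3 Solution method

We work with (1) directly. Most of the obstructions come from normals with $\eta_2x-\eta_1y+\eta_3=0$, along which the follower's steering has no effect. We write $r^+=\max(r,0)$ and $r^-=\max(-r,0)$.

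**Theorem 5 (Exact solvability on the box).** *The VMP on (3) is solvable if and only if*
$$\Omega_L\le\frac{(1-V_L)\sin b}{d+a},\tag{5}$$
$$\Omega_F\ge\frac{(1+V_L)\sin b}{d-a},\tag{6}$$
$$V_F\ge1-(1-V_L)\cos b+a\,\Omega_L,\tag{7}$$
$$V_F\ge(1+V_L)\Big(\cos\gamma+\frac{a\sin\gamma}{d+a}\Big)-1,\qquad \gamma=\min\Big\{b,\ \arctan\frac a{d+a}\Big\}.\tag{8}$$
*In that case, with $\mu=\Omega_L/\sin b$, it is solved by the Lipschitz state feedback*
$$v_F=V_F\,\frac{x-d}{a},\qquad \omega_F=\mu\sin\beta+\Big(\frac{1+V_L}{x}-\mu\Big)\frac{y^+(\sin\beta)^+-y^-(\sin\beta)^-}{a}.\tag{9}$$

*Proof:* For *necessity*, evaluate (2) at the following pairs. In each of them $\eta\in N_{\mathcal S}(s)$.

| $s$ | $\eta$ | $\Phi(s,\eta)$ |
|---|---|---|
| $(d+a,a,-b)$ | $(0,1,-(d+a))$ | $(d+a)\Omega_L-(1-V_L)\sin b$ |
| $(d-a,a,b)$ | $(0,1,0)$ | $(1+V_L)\sin b-(d-a)\Omega_F$ |
| $(d-a,a,-b)$ | $(-1,0,-a)$ | $1-V_F-(1-V_L)\cos b+a\Omega_L$ |
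| $(d+a,a,\gamma)$ | $(1,\frac a{d+a},0)$ | $(1+V_L)\big(\cos\gamma+\frac{a\sin\gamma}{d+a}\big)-1-V_F$ |

Lemma 2 gives (5)–(8).

For *sufficiency*, we check the hypothesis of Lemma 3. The box and the law (9) respect the reflection, so we may assume $0\le\beta\le b$. Then $\omega_F=h\sin\beta$, where
$$h=\mu+\Big(\frac{1+V_L}{x}-\mu\Big)\frac{y^+}{a}.$$
By (5), $\mu x\le1-V_L$ on $\mathcal S$. Hence $\mu\le h\le(1+V_L)/x$, and (6) gives $0\le\omega_F\le\Omega_F$. Clearly $|v_F|\le V_F$. Five faces remain to be checked.

* On $\beta=b$, we have $\dot\beta\le\Omega_L-\mu\sin b=0$.
* On $y=a$, we have $h=(1+V_L)/x$, so $\dot y=(v_L-V_L)\sin\beta\le0$.
* On $y=-a$, we have $h=\mu$, so $\dot y\ge(1-V_L-\mu x)\sin\beta\ge0$.
* On $x=d-a$, we have $y\omega_F\ge-a\Omega_L$, because $h=\mu$ when $y\le0$. By (7),
$$\dot x\ge(1-V_L)\cos b-(1-V_F)-a\Omega_L\ge0 .$$
* On $x=d+a$,
$$\dot x\le(1+V_L)\Big(\cos\beta+\frac{a\sin\beta}{d+a}\Big)-(1+V_F).$$
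Over $[0,b]$ the right-hand side is largest at $\beta=\gamma$, where it is nonpositive by (8). ∎

Condition (5) is the first condition in (4), which is therefore sharp. The other two conditions in (4) never are. For $\Omega_F$ this follows from $\sin b<b$. For $V_F$, under (5) the right-hand sides of (7) and (8) are both at most
$$V_L+1-\cos b+\frac{a(1+V_L)\sin b}{d+a}.$$
This is strictly below the bound in (4) and, unlike that bound, it stays finite as $a\to d$.

**Remark 6 (Linear feedback is not enough).** Suppose that $u=K(x-d,y,\beta)^T$ solves the VMP on (3), for some $2\times3$ matrix $K$. At the vertex $(d-a,-a,-b)$, the requirement $\dot y\ge0$ forces $\omega_F\le-(1+V_L)\sin b/(d-a)$. By linearity, $\omega_F$ takes the opposite value at $(d+a,a,b)$. There, $\dot x\le0$ forces
$$V_F\ge(1+V_L)\Big(\cos b+\frac{a\sin b}{d-a}\Big)-1 .\tag{10}$$
Sect. 5 gives a solvable instance in which (10) fails for every $V_F<1$.

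We now treat the visibility set as a design variable.

**Theorem 7 (Exact solvability over all visibility sets).** *The VMP is solvable on some visibility set if and only if*
$$V_F>V_L\qquad\text{and}\qquad\Omega_F\ge\Omega_L .$$
*More precisely:*

*(a) If it is solvable on a visibility set with standoff $\ell$, then $\Omega_F\ge\Omega_L$ and*
$$(1-V_L)^2-(1-V_F)^2\ge\frac{(\ell\,\Omega_L)^2}{16}.\tag{11}$$

*(b) If $\Omega_F\ge\Omega_L$, $d>0$ and $V_F-V_L\ge5(d\,\Omega_L)^2$, then it is solvable by a Lipschitz state feedback on a polytope. This polytope has $(d,0,0)$ in its interior and is contained in*
$$\{|x-d|\le V_Fd,\quad |y|\le d^2\Omega_L,\quad |\beta|\le d\,\Omega_L\}.$$

*Proof:* The first assertion follows from (a), and from (b) with $d$ small.

**Part (a).** Apply Lemma 2 with $\eta=(0,0,1)$ at a point of $\mathcal S$ where $\beta$ is largest. This gives $\Omega_L\le\Omega_F$.

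To prove (11), we find two supporting planes on which steering has no effect and compare their contact points.

*Step 1: the supporting planes.* We claim that for every $p\in\mathbb R$ there are $\lambda\in\mathbb R$ and $s\in\mathcal S$ with
$$(-1,p,\lambda)\in N_{\mathcal S}(s),\qquad px+y+\lambda=0 .\tag{12}$$
Let $M(\lambda)$ be the set of maximizers of $-x+py+\lambda\beta$ on $\mathcal S$. It is nonempty and convex. Let $A_\pm$ be the set of $\lambda$ for which some point of $M(\lambda)$ satisfies $\pm(px+y+\lambda)\ge0$.

Since $\mathcal S$ is compact, $A_+$ and $A_-$ are closed and nonempty. They cover $\mathbb R$, so they share a point $\lambda$. By convexity, the affine function $px+y+\lambda$ vanishes somewhere on $M(\lambda)$. This proves the claim.

At such a point, Lemma 2, formula (2) and the bound $c+V_L|c|\ge(1-V_L)c$ give
$$1-V_F+\Omega_L|\lambda|\le w\,(\cos\beta-p\sin\beta),\qquad w=1-V_L .\tag{13}$$

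*Step 2: bounds at the contact points.* Assume first that $V_F>V_L$. Define $\alpha\in(0,\pi/2)$ by $1-V_F=w\cos\alpha$, and put $\tau=\tan\alpha$. Let $\lambda_\pm$ and $s_\pm=(x_\pm,y_\pm,\beta_\pm)$ satisfy (12) with $p=\pm\tau$. Then (13) reads
$$w\cos\alpha+\Omega_L|\lambda_\pm|\le \frac{w\cos(\beta_\pm\pm\alpha)}{\cos\alpha}.$$
It follows that
$$\Omega_L|\lambda_\pm|\le w\,\tau\sin\alpha,\qquad \cos(\beta_\pm\pm\alpha)\ge\cos^2\alpha .$$
We have $|\beta_\pm\pm\alpha|<3\pi/2$ and the cosine is positive, so in fact $|\beta_\pm\pm\alpha|<\pi/2$. Since $\cos^2\alpha\ge\cos2\alpha$, we obtain $|\beta_\pm\pm\alpha|\le2\alpha$. Thus $|\beta_\pm|\le3\alpha\le3\tau$.

*Step 3: comparison.* Adding the two inequalities that express normality at $s_+$ and $s_-$ gives
$$2\tau(y_+-y_-)+(\lambda_+-\lambda_-)(\beta_+-\beta_-)\ge0 .$$
Substitute $y_\pm=\mp\tau x_\pm-\lambda_\pm$ and use Step 2:
$$4\ell\tau^2\le2\tau^2(x_++x_-)\le(\lambda_+-\lambda_-)(\beta_+-\beta_--2\tau)\le\frac{2w\tau\sin\alpha}{\Omega_L}\cdot8\tau .$$
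Hence $\ell\,\Omega_L\le4w\sin\alpha$, which is (11).

Finally, suppose that $V_F\le V_L$. The same set is then controlled invariant for every larger bound $V_F'\in(V_L,1)$. Letting $V_F'\downarrow V_L$ in (11) gives $\ell\,\Omega_L=0$, a contradiction.

**Part (b).** Put
$$\Delta=V_F-V_L,\qquad W=\tfrac12(V_F+V_L),\qquad\varepsilon=d\,\Omega_L,$$
so that $5\varepsilon^2\le\Delta<1$.

*Step 1: rescaling.* We use the scaling familiar from nilpotent approximation [11]:
$$\xi=\frac{x-d}{Wd},\quad\zeta=\frac{y}{\varepsilon d},\quad\vartheta=\frac\beta\varepsilon,\quad\hat\omega_F=\frac{\omega_F}{\Omega_L},\quad\hat\omega_L=\frac{\omega_L}{\Omega_L}.$$
Only controls with $|\hat\omega_F|\le1$ will be used. They respect the turning bound because $\Omega_F\ge\Omega_L$. A prime denotes differentiation with respect to $t/d$. System (1) becomes
$$
\begin{aligned}
W\xi'&=v_L-v_F+e_1,\\
\zeta'&=(1+v_L)\vartheta-(1+W\xi)\hat\omega_F+e_2,\\
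\vartheta'&=\hat\omega_L-\hat\omega_F,
\end{aligned}\tag{14}
$$
where
$$e_1=(1+v_L)(\cos\varepsilon\vartheta-1)+\varepsilon^2\zeta\hat\omega_F,\qquad e_2=(1+v_L)\Big(\frac{\sin\varepsilon\vartheta}{\varepsilon}-\vartheta\Big).$$
For $|\zeta|,|\vartheta|\le1$ we have $|e_1|\le2\varepsilon^2$ and $|e_2|\le\varepsilon^2/3$.

*Step 2: the polytope.* Fix an integer $m>75/\Delta$ and let $z_j=2j/m$ for $j=-m,\dots,m$. Define $\mathcal S$ by $|\xi|\le1$, $|\vartheta|\le1$ and, for all $j$,
$$
\begin{aligned}
g_j&:=\ \ \,\zeta+\tfrac W4\big(2z_j(\xi-\vartheta)-z_j^2\big)-1\le0,\\
\tilde g_j&:=-\zeta+\tfrac W4\big(2z_j(\xi+\vartheta)-z_j^2\big)-1\le0 .
\end{aligned}\tag{15}
$$
We call these the *upper* and *lower* constraints. The reflection exchanges them.

The constraints with $j=0$ give $|\zeta|\le1$, and all constraints are strict at $\xi=\zeta=\vartheta=0$. So $\mathcal S$ is a visibility set with the stated location.

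Note that $2z_jz-z_j^2=z^2-(z-z_j)^2\le4$ for $|z|\le2$. An active upper constraint therefore implies $\zeta\ge1-W>0$, and an active lower one implies $\zeta<0$. The two kinds are never active together.

*Step 3: a control at each point.* We assign to each $s\in\mathcal S$ a control $u_s\in\mathcal U$ with two properties.

* (P1) If $\vartheta=\pm1$, then $\hat\omega_F=\pm1$.
* (P2) Every constraint active at $s$, other than $\pm\vartheta\le1$, has strictly negative derivative for all $\delta\in\mathcal D$.

If no constraint (15) is active, take $v_F=V_F\xi$ and $\hat\omega_F=\vartheta$. If an upper constraint is active, take
$$v_F=\begin{cases}V_F\,\xi,&|\xi|=1,\\ V_F\operatorname{sgn}(\xi-\vartheta),&|\xi|<1,\end{cases}\qquad\hat\omega_F=\begin{cases}-1,&\vartheta=-1,\\ 1,&\vartheta>-1.\end{cases}\tag{16}$$
If a lower constraint is active, take the reflection of (16).

Property (P1) holds in all cases. On $\xi=\pm1$ we always have $v_F=\pm V_F$, so $\pm W\xi'\le-\Delta+2\varepsilon^2<0$. By symmetry, it remains to show that $g_j'<0$ when $g_j$ is active.

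Put $z=\xi-\vartheta$ and $\sigma=\xi+\vartheta$. Since $g_j$ is the largest upper constraint, $z_j$ is a grid point nearest to $z$. Thus $|z_j-z|\le1/m$. Inserting (14) in $g_j'=\zeta'+\frac{z_j}2(W\xi'-W\vartheta')$ and regrouping gives
$$g_j'=\vartheta-\hat\omega_F+\frac\sigma2\,(v_L-W\hat\omega_F)-\frac z2\,(v_F+W\hat\omega_L)+e,\tag{17}$$
where
$$e=e_2+\frac z2e_1+\frac{z_j-z}2\,(W\xi'-W\vartheta').$$
As $|W\xi'-W\vartheta'|\le4W+2\varepsilon^2<5$, we have
$$|e|\le\frac73\varepsilon^2+\frac5{2m}<\frac{7\Delta}{15}+\frac\Delta{30}=\frac\Delta2 .\tag{18}$$

The choice (16) satisfies $zv_F=V_F|z|$, because $\xi=\pm1$ implies $\pm z\ge0$. Also $V_L=W-\Delta/2$, $V_F=W+\Delta/2$ and $|\sigma|+|z|\ge2|\vartheta|$. Hence (17) yields
$$
\begin{aligned}
g_j'-e&\le\vartheta-\hat\omega_F+\frac W2\big(|\sigma|-\sigma\hat\omega_F\big)-\frac\Delta4\big(|\sigma|+|z|\big)\\
&\le\vartheta-\hat\omega_F+\frac W2\big(|\sigma|-\sigma\hat\omega_F\big)-\frac\Delta2|\vartheta| .
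\end{aligned}
$$

If $\vartheta=-1$, then $\hat\omega_F=-1$ and $\sigma\le0$. The last expression equals $-\Delta/2$.

If $\vartheta>-1$, then $\hat\omega_F=1$, and $\frac12(|\sigma|-\sigma)=\sigma^-\le1-\vartheta$ because $\xi\ge-1$. Moreover $V_F<1$ gives $1-W>\Delta/2$. The last expression is then at most
$$-(1-W)(1-\vartheta)-\frac\Delta2|\vartheta|\le-\frac\Delta2\big(1-\vartheta+|\vartheta|\big)\le-\frac\Delta2 .$$
In both cases (18) gives $g_j'<0$, which proves (P2).

*Step 4: the feedback.* We patch the controls $u_s$ by a partition of unity, as in Artstein's construction [12]. By continuity and compactness of $\mathcal D$, each $s\in\mathcal S$ has an open neighborhood $O_s$ on which:

* the constraints inactive at $s$ remain inactive;
* the derivatives in (P2), computed with the constant control $u_s$, remain negative for all $\delta\in\mathcal D$.

Cover $\mathcal S$ by finitely many $O_{s_i}$. Take a smooth partition of unity $\{\chi_i\}$ on $\mathcal S$ subordinate to this cover, and set $\kappa=\sum_i\chi_iu_{s_i}$. This map is Lipschitz and takes values in $\mathcal U$.

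If a constraint is active at $s$ and $\chi_i(s)>0$, then it is active at $s_i$. For $\pm\vartheta\le1$, property (P1) therefore gives $\hat\omega_F=\pm1$ at $s$, so $\pm\vartheta'\le0$. For any other constraint, the derivative under $\kappa(s)$ is a convex combination of negative numbers, since (1) is affine in $u$. Lemma 3 completes the proof. ∎

The two parts of the theorem match in order. Apply (b) with $d=2\ell/(1-V_L)$ and compare with (11). When $\Omega_F\ge\Omega_L$, the infimum of the margins $V_F-V_L$ that permit a standoff of at least $\ell$ lies between
$$\frac{(\ell\,\Omega_L)^2}{32}\qquad\text{and}\qquad\frac{20\,(\ell\,\Omega_L)^2}{(1-V_L)^2},$$
provided that the second number is at most $(1-V_L)/2$.

**Remark 8 (Role of convexity).** A follower identical to its leader can replay the leader's inputs with a delay $T$. This is the known idea of time-delay following (see, e.g., [13]). It preserves the set of relative poses reachable in time $T$ from the follower's own pose, and this set lies in $\{x>0\}$ when $T\Omega_L<\pi/2$. The strict inequality $V_F>V_L$ in Theorem 7 is therefore a consequence of convexity.

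## 4 Extensions and applications

### 4.1 Product sets and disk footprints

The constraints (15) couple position and heading. Some coupling is unavoidable if $\Omega_F=\Omega_L$. Call a visibility set a *product set* if it has the form $P\times[-b,b]$, with $P\subset\mathbb R^2$ and $0<b\le\pi/2$.

**Proposition 9.**

*(a) If $P$ is the disk with center $(d,0)$ and radius $r\in(0,d)$, the VMP is solvable if and only if*
$$d\,\Omega_L\le(1-V_L)\sin b,\qquad d\,\Omega_F\ge(1+V_L)\sin b,\qquad V_F\ge1-(1-V_L)\cos b .\tag{19}$$

*(b) The VMP is solvable on some product set if and only if*
$$V_F>V_L\qquad\text{and}\qquad\Omega_F\ge\frac{1+V_L}{1-V_L}\,\Omega_L .$$

*In both parts, the strategy constructed uses the current speed of the leader.*

*Proof:* Suppose that the VMP is solvable on a product set, and let $(x^*,y^*)$ maximize $y$ on $P$. Apply Lemma 2 with $\eta=(0,1,-x^*)$ at $(x^*,y^*,-b)$, and with $\eta=(0,1,0)$ at $(x^*,y^*,b)$. We obtain
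$$x^*\Omega_L\le(1-V_L)\sin b,\qquad x^*\Omega_F\ge(1+V_L)\sin b .\tag{20}$$
Together with Theorem 7, this proves necessity in (b). For the disk $x^*=d$, and the last inequality in (19) follows from $\eta=(-1,0,0)$ at $(d-r,0,b)$.

Conversely, assume (19) and apply the formation law of [2]:
$$1+v_F=(1+v_L)\cos\beta,\qquad\omega_F=\frac{(1+v_L)\sin\beta}{d}.$$
Then $\dot x=y\omega_F$ and $\dot y=-(x-d)\omega_F$, so $(x-d)^2+y^2$ is constant. The heading obeys the scalar equation $\dot\beta=\omega_L-(1+v_L)\sin\beta/d$. By the first inequality in (19), $\pm\dot\beta\le0$ at $\beta=\pm b$, so $[-b,b]$ is invariant. The other two inequalities give $u\in\mathcal U$; note that the third implies $V_F>V_L$. This proves (a).

For sufficiency in (b), choose $b$ so small that the third inequality in (19) holds, and take $d=(1-V_L)\sin b/\Omega_L$. ∎

Conditions (19) do not involve the radius, and they are implied by (5)–(7). Thus, whenever the VMP is solvable on the box (3), it is solvable with every concentric disk footprint of radius less than $d$. Comparing (19) with (5)–(8) gives the exact cost of using a square in place of a disk.

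### 4.2 Chain of robots

Consider robots $1,\dots,n$ with bounds $V_k\in(0,1)$ and $\Omega_k>0$. As in [1], the chain is designed link by link. We call it *feasible* if, for each $k<n$, the VMP with leader $k$ and follower $k+1$ is solvable on some visibility set.

Fix $V_1$, $\Omega_1$ and $\ell>0$, and leave the other bounds free. Let $n^*$ be the largest number of robots in a feasible chain whose sets all have standoff at least $\ell$.

**Corollary 10.** *Let $\rho=\ell\,\Omega_1<1$. Then*
$$\frac{(1-V_1)^3}{40\rho^2}<n^*<1+\frac{16(1-V_1)^2}{\rho^2}.$$
*The lower bound is achieved with polytopes, Lipschitz state feedbacks and $\Omega_k=\Omega_1$ for all $k$. If the sets have standoff at least $\ell$ and are all product sets, for instance boxes, then*
$$n\le2+\frac{\ln(1/\rho)}{\ln q},\qquad q=\frac{1+V_1}{1-V_1}.$$
*No feasible chain can be closed into a cycle of solvable links, whatever the visibility sets.*

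*Proof:* By Theorem 7(a), $V_k$ is strictly increasing, which excludes cycles, and $\Omega_k\ge\Omega_1$. Summing (11) over the links gives $(n-1)\rho^2/16<(1-V_1)^2$. This is the upper bound.

For the lower bound, take
$$d=\frac{2\ell}{1-V_1},\qquad \Omega_k=\Omega_1,\qquad V_{k+1}=V_k+\frac{20\rho^2}{(1-V_1)^2},\qquad n=1+\Big\lfloor\frac{(1-V_1)^3}{40\rho^2}\Big\rfloor .$$
Then $V_n\le(1+V_1)/2$. Theorem 7(b) applies to each link, with standoff at least $d(1-V_n)\ge\ell$.

For product sets, Proposition 9(b) and $V_k\ge V_1$ give $\Omega_{k+1}\ge q\,\Omega_k$. If $n\ge2$, inequality (20) for the last link gives $\ell\,\Omega_{n-1}\le1$. Hence $q^{n-2}\rho\le1$. ∎

## 5 Numerical examples

The table lists the smallest follower bounds allowed by (4) and by Theorem 5, rounded to three decimals. Both rows have $V_L=0.1$ and satisfy (5). The first row is the basic scenario of [1].

| $(d,a,b,\Omega_L)$ | $V_F$ by (4) | $V_F$ exact | $\Omega_F$ by (4) | $\Omega_F$ exact |
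|---|---|---|---|---|
| $(2,\,0.4,\,\pi/4,\,\pi/15)$ | 0.607 | 0.447 | 0.535 | 0.486 |
| $(1,\,0.9,\,\pi/12,\,0.1)$ | 2.723 | 0.221 | 2.877 | 2.847 |

In the second row, (10) requires $V_F>2.6$. No linear feedback solves this instance for any $V_F<1$, whereas (9) solves it with $V_F=0.23$ and $\Omega_F=2.85$.

To illustrate Theorem 7, take $V_L=0.2$, $V_F=0.4$, $\Omega_L=\Omega_F=0.1$ and $d=2$. The VMP is solvable on the polytope (15), which lies in $[1.4,2.6]\times[-0.4,0.4]\times[-0.2,0.2]$. It is solvable on no product set, since that would require $\Omega_F\ge0.15$.

## 6 Conclusions and future work

We have determined exactly when the VMP is solvable on the box of [1], and exactly which pairs of vehicles admit a solvable convex visibility set ahead of the follower. Coupling position and heading removes the need for any turning-rate advantage. For chains designed link by link, it raises the maximal length from at most logarithmic to quadratic in $1/\rho$.

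The constants in Theorem 7 have not been optimized. When (5)–(8) fail, visibility may still be maintained from part of the box, and describing that part remains open. Exact conditions for the lateral disturbances and circular reference motions of [1] are not treated here.

## References

[1] F. Morbidi, F. Bullo, D. Prattichizzo. Visibility maintenance via controlled invariance for leader-follower Dubins-like vehicles. arXiv:1011.6127, 2010.

[2] L. Consolini, F. Morbidi, D. Prattichizzo, M. Tosques. Leader–follower formation control of nonholonomic mobile robots with input constraints. *Automatica*, 44(5):1343–1349, 2008.

[3] D. Panagou, V. Kumar. Cooperative visibility maintenance for leader–follower formations in obstacle environments. *IEEE Trans. Robotics*, 30(4):831–844, 2014.

[4] C. K. Verginis, C. P. Bechlioulis, D. V. Dimarogonas, K. J. Kyriakopoulos. Decentralized 2-D control of vehicular platoons under limited visual feedback. arXiv:1702.03097, 2017.

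[5] Z. Sun, M. Greiff, A. Robertsson, R. Johansson, B. D. O. Anderson. Cooperative constrained motion coordination of networked heterogeneous vehicles. arXiv:2201.06399, 2022.

[6] I. R. Santjoko, R. R. Suganda, M. Pan, B. Hu. Distributed 3D leader-follower formation control with field-of-view safety via control barrier functions. arXiv:2605.17533, 2026.

[7] A. Vangasse et al. Nested field-of-view barriers for teleoperated multi-robot relay chains. arXiv:2611.05074, 2026.

[8] U. Ruiz. A game between two identical Dubins cars: evading a conic sensor in minimum time. arXiv:2406.08637, 2024.

[9] F. Blanchini. Set invariance in control. *Automatica*, 35(11):1747–1767, 1999.

[10] P. Cardaliaguet. A differential game with two players and one target. *SIAM J. Control Optim.*, 34(4):1441–1460, 1996.

[11] A. Bellaïche. The tangent space in sub-Riemannian geometry. In *Sub-Riemannian Geometry*, pp. 1–78. Birkhäuser, 1996.

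[12] Z. Artstein. Stabilization with relaxed controls. *Nonlinear Analysis*, 7(11):1163–1173, 1983.

[13] L. Antonyshyn, P. R. Marques de Araujo, S. Givigi. Constant time-delay leader following with neural networks and invariant extended Kalman filters for arbitrary trajectories. arXiv:2606.19227, 2026.
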